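# Width-Free Generalization Error Bounds for Deep Unfolding RNNs without Products of Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deep unfolding recurrent neural networks (RNNs) take their layers from proximal gradient algorithms. The Rademacher complexity bound of Joukovsky et al. for these models multiplies the $\ell_1$ row norms of all layers over all time steps. This product can be exponentially large even when the network is nonexpansive. We prove a bound in which each weight matrix is split into a learned *skeleton* and a dense *remainder*, and only the skeletons are multiplied. The remainders, which may contain the whole gradient step, enter through their Frobenius norm and the sensitivity of the network to perturbations. Without remainders and side information, the earlier bound is recovered up to logarithms. With diagonal skeletons, we obtain $\tilde O((dT)^3GHR^2/\sqrt m)$ for $d$ layers, $T$ time steps, sensitivity $G$, state norm $H$, Frobenius norm $R$ and $m$ samples, at every width. Under the usual step-size condition, we determine the exact worst-case exponential growth rate in $T$. Below the resulting threshold, the bound does not depend on $T$.

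## 1 INTRODUCTION

Deep unfolding turns the iterations of an optimization algorithm into trainable layers [Gregor and LeCun, 2010]. For the recovery of sparse sequences, it leads to $\ell_1$-$\ell_1$-RNN [Le et al., 2019] and to its extension, reweighted-RNN [Luong et al., 2021]. These networks have one hidden unit per atom of an overcomplete dictionary and run several iterations per time step. A generalization error bound (GEB) for them must therefore cope with both a large width and a long computation.

Joukovsky et al. [2021] gave a GEB for reweighted-RNN that is logarithmic in the width. It contains the $T$-th power of a product of $\ell_1$ row norms, which the underlying algorithm gives no reason to be small. For a trained $\ell_1$-$\ell_1$-RNN they report a complexity bound of $5.45\times10^{14}$, and regularizing it down to $3.94$ lowers the accuracy from $84.8\%$ to $73.5\%$. Products of the same kind, or their path-norm refinements, appear in the work of Golowich et al. [2018] and Barron and Klusowski [2019], and in that of Shultzman et al. [2023] on unfolded networks.

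Most bounds that avoid these products pay for the width. Parameter counting does so for unfolded networks [Behboodi et al., 2020, Schnoor et al., 2021] and for RNNs [Chen et al., 2019]. Spectrally normalized bounds contain the width or a sum of row norms [Bartlett et al., 2017, Neyshabur et al., 2018]. The same holds for the bounds of Wei and Ma [2019], who, like Arora et al. [2018], replace products of norms by measures of sensitivity. Two recent results come closest to ours. Daniely and Granot [2024] need only a Frobenius distance from a reference matrix, but treat one hidden layer. Shamir [2026] gives a width-free bound of order $m^{-1/4}$ at any depth, using operator and Frobenius norms. He notes that the proof does not readily extend to nonzero reference matrices. An unfolded layer is a low-rank perturbation of the identity, so its Frobenius norm grows as the square root of the width.

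We show that deep unfolding RNNs need pay neither price. Our contributions are the following:

- We extend the theorem of Joukovsky et al. so that the $\ell_1$ norms are charged to only one part of each weight matrix. The other part may be any matrix of bounded Frobenius norm. Both parts and all thresholds are learned.
- We deduce bounds that are independent of the width, polynomial in $d$ and $T$, and of order $m^{-1/2}$ up to logarithms. To our knowledge, no earlier bound for an unfolded network with a learned dictionary has these three properties under the step-size condition.
- For nonexpansive layers and a temporal transform of operator norm $p$, we show that the worst-case complexity grows exponentially in $T$ exactly when $p\sqrt{d+1}>1$, and that this number is then the base.

Section 2 recalls the models. Section 3 states the bounds and extends them to classification. Section 4 evaluates them on an example and gives lower bounds. The upper bounds are proved in the supplementary material.

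## 2 BACKGROUND TO RNN MODELS

### 2.1 REWEIGHTED-RNN

For $a,b\ge0$, the activation with side information $v$ is

$$\Phi_{a,b}(u;v)=\arg\min_{z\in\mathbb R}\ \tfrac12(z-u)^2+a|z|+b|z-v|,$$

applied entrywise. Given inputs $\mathbf x_1,\dots,\mathbf x_T\in\mathbb R^n$ and an initial state $\mathbf h_0^{(d)}=\mathbf h_0\in\mathbb R^h$, reweighted-RNN computes

$$\mathbf h_t^{(0)}=\mathbf P\mathbf h_{t-1}^{(d)},\qquad \mathbf h_t^{(l)}=\Phi_{\mathbf a_l,\mathbf b_l}\big(\mathbf V_l\mathbf h_t^{(l-1)}+\mathbf U_l\mathbf x_t;\ \mathbf h_t^{(0)}\big),\quad 1\le l\le d,$$

where

$$\mathbf V_l=\mathbf Z_l\big(\mathbf I-\tfrac1c\mathbf D^\top\mathbf A^\top\mathbf A\mathbf D\big),\quad \mathbf U_l=\tfrac1c\mathbf Z_l\mathbf D^\top\mathbf A^\top,\quad \mathbf a_l=\tfrac{\lambda_1}{c}\mathbf g_l,\quad \mathbf b_l=\tfrac{\lambda_2}{c}\mathbf g_l .$$

Here $\mathbf A$ is the sensing matrix, $\mathbf D$ the dictionary, $\mathbf P$ the temporal transform and $1/c$ the step size. The reweighting parameters are $\mathbf Z_l$ and $\mathbf g_l\ge0$, and $\lambda_1,\lambda_2\ge0$. Joukovsky et al. write $\mathbf W_1=\mathbf V_1\mathbf P$ and $\mathbf W_l=\mathbf V_l$ for $l>1$.

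We number the pairs $(t,l)$, $0\le l\le d$, in order of computation as *stages* $k=1,\dots,N$, where $N=(d+1)T$. The recursion becomes

$$\mathbf z_0=\mathbf h_0,\qquad \mathbf z_k=\Phi_{\mathbf a_k,\mathbf b_k}\big(\mathbf V_k\mathbf z_{k-1}+\mathbf U_k\mathbf x_{t(k)};\ \mathbf z_{s(k)}\big),\tag{1}$$

where a stage index selects the parameters used at that stage. For $l\ge1$, $s(k)$ is the stage $(t,0)$. For $l=0$ we put $\mathbf V_k=\mathbf P$, $\mathbf U_k=0$, $\mathbf a_k=\mathbf b_k=0$ and $s(k)=k-1$. Our upper bounds allow the parameters in (1) to differ from stage to stage.

### 2.2 $\ell_1$-$\ell_1$-RNN

This is the case $\mathbf Z_l=\mathbf I$, $\mathbf g_l=\mathbf 1$. Under the step-size condition $\|\mathbf A\mathbf D\|_{\rm op}^2\le2c$, the matrix $\mathbf I-\mathbf V_l$ is symmetric, has rank at most $n$, and has its eigenvalues in $[0,2]$. Hence, at every width,

$$\|\mathbf V_l\|_{\rm op}\le1,\quad \|\mathbf V_l-\mathbf I\|_F\le2\sqrt n,\quad \|\mathbf U_l\|_{\rm op}\le\sqrt{2/c},\quad \|\mathbf U_l\|_F\le\sqrt{2n/c}.\tag{2}$$

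The first inequality also holds for reweighted-RNN whenever $\|\mathbf Z_l\|_{\rm op}\le1$.

## 3 GENERALIZATION ERROR BOUNDS FOR DEEP UNFOLDING RNNs

**Notation:** The training set $S$ consists of $m$ labelled sequences drawn independently from a distribution $\mathcal D$. The true and empirical losses are $L_{\mathcal D}$ and $L_S$. The matrix $\mathbf X_t\in\mathbb R^{m\times n}$ has rows $\mathbf x_{i,t}^\top/\sqrt m$. For all $t$, its Frobenius norm is at most $B>0$ and its columns have Euclidean norm at most $B_{\mathbf x}>0$. We write $|\cdot|$ for the entrywise absolute value and $\|\cdot\|_{1,\infty}$ for the largest $\ell_1$ norm of a row. The letter $C$ denotes absolute constants, and $L=\log(emN)$.

**Definition 3.1** (Empirical Rademacher Complexity). *For a class $\mathcal F$ of real functions and independent uniform signs $\epsilon_i$,*

$$\mathfrak R_S(\mathcal F)=\frac1m\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m\epsilon_if(\mathbf x_i).$$

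**Theorem 3.2** [Shalev-Shwartz and Ben-David, 2014, Theorem 26.5]. *If $|\ell|\le1$, then with probability at least $1-\delta$ every $f\in\mathcal F$ satisfies*

$$L_{\mathcal D}(f)-L_S(f)\le2\mathfrak R_S(\ell\circ\mathcal F)+4\sqrt{2\log(4/\delta)/m}.$$

Suppose that $\|\mathbf W_l\|_{1,\infty}\le\alpha_l$ and $\|\mathbf U_l\|_{1,\infty}\le\beta_l$, and let $\Lambda_l=\alpha_{l+1}\cdots\alpha_d$. Up to constants, the complexity bound of Joukovsky et al. [2021, Theorem 3.3] is

$$\sqrt{\frac{dT+\log(nh)}m}\ \Gamma,\qquad \Gamma=B_{\mathbf x}\sum_{l=1}^d\beta_l\Lambda_l\sum_{t=0}^{T-1}\Lambda_0^t+\Lambda_0^T\|\mathbf h_0\|_\infty.\tag{3}$$

### 3.1 DERIVED GENERALIZATION ERROR BOUNDS

**Stability.** Let $G\ge1$ and $H>0$. Given vectors $\mathbf e_1,\dots,\mathbf e_N$, let $\tilde{\mathbf z}_k$ be the states obtained when $\mathbf e_k$ is added to the first argument of $\Phi$ at stage $k$. A network is *$(G,H)$-stable* on an input sequence if, for all such vectors and all $0\le k\le N$,

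$$\|\mathbf z_k\|_2\le H,\qquad\|\tilde{\mathbf z}_k-\mathbf z_k\|_2\le G\sum_{i\le k}\|\mathbf e_i\|_2 .$$

**Splitting.** Write $\mathbf V_k=\mathbf S_k+\boldsymbol\Delta_k$, with *skeleton* $\mathbf S_k$ and *remainder* $\boldsymbol\Delta_k$. From the $j$-th rows of $\boldsymbol\Delta_k$ and $\mathbf U_k$ define

$$r_{k,j}=H\|\boldsymbol\Delta_{k,j}\|_2+\min\Big\{B\|\mathbf U_{k,j}\|_2,\ B_{\mathbf x}\sqrt{2\log(2n)}\,\|\mathbf U_{k,j}\|_1\Big\}.$$

The *path weights* start from $\boldsymbol\pi_0=|\mathbf h_0|$ and follow one of two rules:

- **Rule A**, for arbitrary skeletons: $\boldsymbol\pi_k=|\mathbf S_k|\boldsymbol\pi_{k-1}+\mathbf r_k+\chi_k\boldsymbol\pi_{s(k)}$, where $\chi_k=0$ if $\mathbf b_k=0$ and $\chi_k=1$ otherwise.
- **Rule B**, when every $\mathbf S_k$ is diagonal with entries in $[-1,1]$: $\boldsymbol\pi_k=\boldsymbol\pi_{k-1}+\mathbf r_k$.

Under both rules the remainders contribute additively. They are never multiplied with each other.

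**Theorem 3.3** (Empirical Rademacher Complexity of reweighted-RNN). *Fix one of the two rules, $R\ge0$ and $\Pi_1,\Pi_2>0$. Let $\mathcal F$ consist of the functions $\mathbf y^\top\mathbf h_T^{(d)}$, $\|\mathbf y\|_2\le1$, computed by networks (1) of any width that are $(G,H)$-stable on each training sequence and have a splitting with*

$$\max_k\|\boldsymbol\Delta_k\|_F\le R,\qquad|\mathbf y|^\top\boldsymbol\pi_N\le\Pi_1,\qquad\max_{0\le k\le N}\|\boldsymbol\pi_k\|_2\le\Pi_2 .$$

*Then*

$$\mathfrak R_S(\mathcal F)\le\frac{CL^{7/2}}{\sqrt m}\Big(\sqrt N\,\Pi_1+N^2GR\,\Pi_2\Big).\tag{4}$$

*If $R=0$, neither stability nor the bound $\Pi_2$ is required.*

The splitting may depend on the network, so it can be chosen after training.

To recover (3), let $\lambda_2=0$ and $R=0$, absorb $\mathbf P$ into the first layer, and let $\mathbf y$ be a coordinate vector. Rule A gives $\|\boldsymbol\pi_N\|_\infty\le\sqrt{2\log(2n)}\,\Gamma$, so (4) becomes (3) up to logarithms.

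For $\lambda_2>0$, Rule A also charges the side information. Some such charge is necessary when $\mathbf P$ is trained, although (3) has none. Indeed, take $h=n=d=T=1$ and $\mathbf A\mathbf D=\mathbf Z_1=c=\mathbf h_0=1$. Then $\mathbf W_1=0$ for every $\mathbf P$, while the output equals $\mathbf P$ once $\mathbf b_1$ is large.

The gain over (3) comes from moving the gradient step into the remainder.

**Corollary 3.3.1** (No Products of Norms). *Let $R\ge1$ and $B\le H$. Consider the networks that are $(G,H)$-stable on the training sequences and satisfy $\|\boldsymbol\Delta_k\|_F,\|\mathbf U_k\|_F\le R$ and $\|\mathbf y\|_2\le1$. Impose one of the following conditions on the class:*

*(a) the skeletons are diagonal with entries in $[-1,1]$;*

*(b) all rows and columns of the skeletons have $\ell_1$ norm at most $1$ and, unless $\lambda_2=0$, those of the skeleton of $\mathbf P$ have $\ell_1$ norm at most $1/(d+1)$.*

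*Then*

$$\mathfrak R_S(\mathcal F)\le CL^{7/2}\,\frac{N^3GHR^2}{\sqrt m}.$$

Case (a) covers stable networks within a bounded Frobenius distance of the usual initialization $\mathbf Z_l=\mathbf P=\mathbf I$. Case (b) allows learned permutations and averaging filters as skeletons. The next result makes $G$ and $H$ explicit.

**Corollary 3.3.2** (Nonexpansive Layers). *Let $\|\mathbf x_{i,t}\|_2\le B$ and $R\ge1$. Consider the reweighted-RNNs with arbitrary width and thresholds such that*

$$\|\mathbf V_l\|_{\rm op}\le1,\quad\|\mathbf P\|_{\rm op}\le p,\quad\|\mathbf U_l\|_{\rm op}\le\beta,\quad\|\mathbf U_l\|_F\le R\beta,\quad\|\mathbf h_0\|_2\le\beta B,\quad\|\mathbf y\|_2\le1,$$

*and such that the off-diagonal parts of $\mathbf V_l$ and $\mathbf P$ have Frobenius norm at most $R$. Put $\rho=p\sqrt{d+1}$, or $\rho=p$ if $\lambda_2=0$ is imposed. Let $\tau=T$ if $\rho\ge1$, and $\tau=\min\{T,\lceil\log(em)/(1-\rho)\rceil\}$ otherwise. Then*

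$$\mathfrak R_S(\mathcal F)\le C\max\{1,\rho\}^T\,\frac{d^{9/2}\tau^4R^2\beta B\,\log^{7/2}(2md\tau)}{\sqrt m}.\tag{5}$$

For $\rho<1$ this is bounded uniformly in $T$. Substituting (2) into (5) gives the following bound, in which the dictionary is restricted by the step size alone.

**Corollary 3.3.3** (Empirical Rademacher Complexity of $\ell_1$-$\ell_1$-RNN). *Let $\|\mathbf x_{i,t}\|_2\le B$. Consider all $\ell_1$-$\ell_1$-RNNs with $c\ge1$, $\|\mathbf A\mathbf D\|_{\rm op}^2\le2c$, $\rho\le1$, $\|\mathbf h_0\|_2\le B$ and $\|\mathbf y\|_2\le1$, for which the off-diagonal part of $\mathbf P$ has Frobenius norm at most $R_P$. Then*

$$\mathfrak R_S(\mathcal F)\le CL^{7/2}\,\frac{d^{9/2}T^4(n+R_P^2)B}{\sqrt m}.$$

### 3.2 EXTENSION TO CLASSIFICATION

Let $\mathbf Y\mathbf h_T^{(d)}$ be the scores of $n_c$ classes. The margin is the score of the true class minus the largest other score. The ramp loss equals $1$ for margins below $0$, equals $0$ for margins above $\gamma$, and is linear in between.

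**Proposition 3.4** (GEB with a Linear Classifier). *Fix a class of networks that satisfies the conditions of Corollary 3.3.1, with stability and $\|\mathbf x_t\|_2\le H$ holding on the support of $\mathcal D$. With probability at least $1-\delta$, for all these networks and all $\mathbf Y$ with rows of Euclidean norm at most $1$, the ramp loss satisfies*

$$L_{\mathcal D}-L_S\le\frac{CL^{7/2}HR\,\big(n_cN^{3/2}+N^3GR\big)}{\gamma\sqrt m}+4\sqrt{\frac{2\log(4/\delta)}m}.$$

## 4 ERROR BOUND EVALUATION

### 4.1 AN OVERCOMPLETE DICTIONARY

Let $n\ge16$ be a power of two, and let $\mathbf O$ be an orthogonal $n\times n$ matrix with entries $\pm n^{-1/2}$. Consider the $\ell_1$-$\ell_1$-RNN of width $h=2Kn$ with

$$\mathbf A\mathbf D=(2K)^{-1/2}[\mathbf I,\mathbf O,\dots,\mathbf I,\mathbf O],\qquad c=1,\qquad\mathbf P=(d+1)^{-1/2}\mathbf I .$$

Each $\mathbf V_l$ is an orthogonal projector of rank $h-n$. Every row has $Kn$ entries of modulus $1/(2K\sqrt n)$, and so has $\ell_1$ norm at least $\sqrt n/2$. The table lists what each approach must pay for a class containing this network.

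| Approach | Governing quantity | Value |
|---|---|---|
| Joukovsky et al. [2021] | $\Lambda_0^T$ | at least $(n/8)^{dT/2}$ |
| Parameter counting | square root of the number of entries of $\mathbf A\mathbf D$ | $\sqrt{nh}$ |
| Bartlett et al. [2017], reference $\mathbf I$ | sum of the row norms of $\mathbf V_l-\mathbf I$ | $\sqrt{nh}$ |
| Neyshabur et al. [2018], Shamir [2026] | Frobenius norm of $\mathbf V_l$ | $\sqrt{h-n}$ |
| Corollary 3.3.3 | whole numerator, up to logarithms | $d^{9/2}T^4nB$ |

The three width-dependent approaches have a milder dependence on $d$ and $T$ than ours, and remain preferable for narrow networks.

### 4.2 LOWER BOUNDS

**Proposition 4.1.** *(i) If $R\ge\max\{1,p\}$ and $\lambda_2$ is unrestricted, the class of Corollary 3.3.2 satisfies $\mathfrak R_S(\mathcal F)\ge(p\sqrt{d+1})^T\beta B/\sqrt{2m}$ on every sample.*

*(ii) If $T=G=H=R=1$ and $d$ divides $m$, the class of Corollary 3.3.1(a) satisfies $\mathfrak R_S(\mathcal F)\ge\sqrt{d/(2m)}$ on some sample.*

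*Proof.* We use Khintchine's inequality $\mathbb E|\sum_{i\le M}\epsilon_i|\ge\sqrt{M/2}$.

(i) Take $h=2$ and $\mathbf D=0$, so that $\mathbf V_l=\mathbf Z_l$ and $\mathbf U_l=0$. With $\mathbf u_l=(\sqrt l,1)^\top/\sqrt{l+1}$, put

$$\mathbf Z_l=(1,0)^\top\mathbf u_{l-1}^\top,\qquad\mathbf P=p\,\mathbf u_0\mathbf u_d^\top,\qquad\mathbf h_0=\beta B\,\mathbf u_d .$$

Let $\lambda_1=0$. Give the first unit $b=0$, and the second unit a $b$ so large that it returns its side information. If $\mathbf h_t^{(0)}=q\mathbf u_0$, induction gives $\mathbf h_t^{(l)}=q\sqrt{l+1}\,\mathbf u_l$. Thus $\mathbf h_T^{(d)}=(p\sqrt{d+1})^T\beta B\,\mathbf u_d$. Now take $\mathbf y=\pm\mathbf u_d$.

(ii) Take $n=d$, $h=d+1$, $\mathbf A\mathbf D=[\mathbf I,0]$, $c=1$, and let $\mathbf P$, $\mathbf h_0$ and the thresholds vanish. Let $\mathbf Z_l$ be zero except in its last row, which has a sign $\sigma_l$ in position $l$ and a $1$ in position $h$. Then $\mathbf V_l$ is diagonal, and the last unit outputs $\sum_l\sigma_lx_l$. Let the sample contain each standard basis vector $m/d$ times. The network is $(1,1)$-stable on it, and the $d$ signs can be optimized separately. ∎

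Part (i) shows that the base of the exponential in (5) is exact. Part (ii) shows that a width-free bound must grow polynomially with $d$.

## 5 CONCLUSIONS

The gradient steps of a stable deep unfolding RNN need not enter a product of norms, and removing them from the product costs no dependence on the width. For nonexpansive layers, the exponential growth that remains comes from the temporal transform and the side information, and its rate is exactly $\max\{1,p\sqrt{d+1}\}$. We do not claim that the powers of $d$ and $T$, or of the logarithm, are optimal. We have not evaluated the constants on trained models.

## SUPPLEMENTARY MATERIAL

We regard the skeleton as a network driven by the outputs of the remainders. If these driving signals lie in fixed small sets, then every hidden unit, divided by its path weight, lies in one common small set (Lemma C.1). All linear combinations of such units can in turn be confined, up to a small error, to a small set taken from a short list (Lemma D.1). This supplies the set for the next driving signal, and stability controls the accumulated error.

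Several ingredients are borrowed. The stagewise covering follows Bartlett et al. [2017], and the exponential moments follow Golowich et al. [2018]. Hidden units are also sampled by Shamir [2026], and column sampling in operator norm is due to Rudelson and Vershynin [2007]. Using finer approximations less often is the idea behind the chaining of Daniely and Granot [2024].

### A TOOLS

Let $\mathbb B$ be the Euclidean unit ball, in the dimension given by the context. Let $\mathcal N(\mathcal K,\varepsilon)$ be the Euclidean covering number of a bounded set $\mathcal K\subset\mathbb R^m$. For a standard Gaussian vector $\boldsymbol\xi$ and $\mu=\sqrt{NL}$, put

$$w(\mathcal K)=\mathbb E\sup_{\mathbf v\in\mathcal K}\langle\boldsymbol\xi,\mathbf v\rangle,\qquad\Psi(\mathcal K)=\mathbb E\exp\Big(\mu\sup_{\mathbf v\in\mathcal K}\langle\boldsymbol\xi,\mathbf v\rangle\Big).$$

Both quantities are unchanged by taking convex hulls. Moreover, $\Psi$ is subadditive over unions, and $w\le\mu^{-1}\log\Psi$ by Jensen's inequality. We use the following standard results. For the first three, see Ledoux and Talagrand [1991].

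- **Gaussian concentration.** If $\mathcal K\subset\mathbb B$, then $\Psi(\mathcal K)\le\exp(\mu w(\mathcal K)+\mu^2/2)$.
- **Fernique's comparison.** Let $X,Y$ be bounded separable centred Gaussian processes with $\mathbb E(Y_s-Y_t)^2\le\mathbb E(X_s-X_t)^2$ for all $s,t$. Then $\mathbb EF(\sup_{s,t}|Y_s-Y_t|)\le\mathbb EF(\sup_{s,t}|X_s-X_t|)$ for every nonnegative convex increasing $F$ on $[0,\infty)$.
- **Sudakov's inequality.** $\log\mathcal N(\mathcal K,\varepsilon)\le Cw(\mathcal K)^2/\varepsilon^2$.
- **Dudley's bound** (see Bartlett et al. [2017]). For $\mathcal V=\{(f(\mathbf x_i)/\sqrt m)_i:f\in\mathcal F\}$ and $\varepsilon_0>0$,
$$\mathfrak R_S(\mathcal F)\le C\varepsilon_0+\frac C{\sqrt m}\int_{\varepsilon_0}^\infty\sqrt{\log\mathcal N(\mathcal V,\varepsilon)}\,d\varepsilon .$$
- **Matrix Chernoff bound** [Tropp, 2012, Theorem 1.1]. Consider $M$ independent positive semidefinite $m\times m$ matrices with mean $\mathbf I$ and norm at most $\kappa$. Their average fails to be $\succeq\mathbf I/2$ with probability at most $me^{-M/(8\kappa)}$.

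Call a set *simple* if it is a compact, convex, symmetric subset of $\mathbb B\subset\mathbb R^m$ with $w\le1$. A Minkowski combination of simple sets, with nonnegative coefficients of sum at most $1$, is simple. So is $\mathbf Q\mathbb B$ whenever $\|\mathbf Q\|_F\le1$. The following sets are also simple:

$$\mathcal E_0=\Big\{\frac{u\mathbf 1}{\sqrt m}:|u|\le1\Big\},\qquad\mathcal X_t=\frac{\mathbf X_t\mathbb B}{B},\qquad\mathcal X'_t=\frac{\{\mathbf X_t\mathbf u:\|\mathbf u\|_1\le1\}}{B_{\mathbf x}\sqrt{2\log(2n)}} .$$

For the last set, use the bound $\sqrt{2\log(2n)}$ on the expected maximum of $2n$ centred Gaussians of variance at most $1$.

### B THE ACTIVATION

**Lemma B.1.**

*(i) $|\Phi_{a,b}(u;v)-\Phi_{a',b'}(u';v')|\le\max\{|u-u'|+|a-a'|+|b-b'|,\ |v-v'|\}$.*

*(ii) $\Phi_{a,b}(-u;-v)=-\Phi_{a,b}(u;v)$, and $\Phi_{qa,qb}(qu;qv)=q\Phi_{a,b}(u;v)$ for $q>0$.*

*(iii) On $[-1,1]^2$, every $\Phi_{a,b}$ agrees with some $\Phi_{a',b'}$ with $a',b'\in[0,2]$.*

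*Proof.* The value $z=\Phi_{a,b}(u;v)$ is characterized by $u-z=a\sigma_1+b\sigma_2$, where $\sigma_1$ and $\sigma_2$ are subgradients of $|\cdot|$ at $z$ and $z-v$.

(i) Suppose $z-z'>|v-v'|$. Then $z>z'$ and $z-v>z'-v'$, so $\sigma_1\ge\sigma_1'$ and $\sigma_2\ge\sigma_2'$. Subtracting the two characterizations gives $z-z'\le u-u'+|a-a'|+|b-b'|$. The case $z'-z>|v-v'|$ is symmetric.

(ii) This is immediate from the definition.

(iii) On $[-1,1]^2$, parts (i) and (ii) give $|z|\le1$, so $|u-z|\le2$. The penalty $a|z|+b|z-v|$ has slopes among $\pm(a+b)$ and $\pm(a-b)$. Define $a',b'\in[0,2]$ by letting $a'+b'$ and $a'-b'$ be $a+b$ and $a-b$ clipped to $[-2,2]$. The new subdifferential at $z$ is the clipped old one, so it still contains $u-z$. ∎

### C THE UNITS OF A DRIVEN SKELETON

**Lemma C.1.** *Fix a rule, $0\le k\le N$ and simple sets $\mathcal E_1,\dots,\mathcal E_k$. There is a convex symmetric set $\mathcal K_k\subset\mathbb B$ with $w(\mathcal K_k)\le C\sqrt{NL}$ and the following property.*

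*Take any width, initial state and thresholds, any skeletons allowed by the rule, and any vectors $\mathbf r_i\ge0$. Let $\mathbf F_i$ be matrices whose $j$-th columns lie in $20r_{i,j}\mathcal E_i$. Define*

$$\tilde{\mathbf H}_0=\mathbf 1\mathbf h_0^\top/\sqrt m,\qquad\tilde{\mathbf H}_i=\Phi\big(\tilde{\mathbf H}_{i-1}\mathbf S_i^\top+\mathbf F_i;\ \tilde{\mathbf H}_{s(i)}\big),\tag{6}$$

*with one pair of thresholds per stage and column. Then the $j$-th column of $\tilde{\mathbf H}_k$ lies in $20\pi_{k,j}\mathcal K_k$.*

*Proof.* Put $\zeta=1/(4(N+1)m)$. If every point of a set is within $\ell_\infty$ distance $1/m$ of a second set, the Gaussian width of the first exceeds that of the second by at most $\mathbb E\|\boldsymbol\xi\|_1/m\le1$.

**Rule A.** For a convex symmetric set $\mathcal C\subset\mathbb B$ let

$$\mathcal I_{\theta,a,b}(\mathcal C)=\{\Phi_{a,b}(\theta\mathbf u;(1-\theta)\mathbf v):\mathbf u,\mathbf v\in\mathcal C\}.$$

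Starting from $\mathcal K_0=\mathcal E_0$, define

$$\mathcal C_i=\operatorname{conv}(\mathcal K_{i-1}\cup\mathcal E_i),\qquad\mathcal K_i=\operatorname{conv}\bigcup_{\theta\in[0,1],\ a,b\in[0,2]}\mathcal I_{\theta,a,b}(\mathcal C_i).$$

These sets are symmetric by Lemma B.1(ii). They lie in $\mathbb B$ because $|\Phi_{a,b}(\theta\mathbf u;(1-\theta)\mathbf v)|\le\theta|\mathbf u|+(1-\theta)|\mathbf v|$ entrywise. They increase with $i$, as the choice $\theta=1$, $a=b=0$ shows.

We prove membership by induction. In column $j$ of (6), the first argument of $\Phi$ lies in $20(|\mathbf S_i|\boldsymbol\pi_{i-1}+\mathbf r_i)_j\,\mathcal C_i$. The second lies in $20\pi_{s(i),j}\,\mathcal C_i$, and may be replaced by zero if $\chi_i=0$. The two scale factors then add up to $20\pi_{i,j}$. If this sum is zero, the column vanishes. Otherwise divide by it and apply Lemma B.1(ii) and (iii).

To bound the width, define $\mathcal K_i^\circ$ by the same recursion with $\theta,a,b$ restricted to multiples of $\zeta$. There are at most $e^{CL}$ such triples. By Lemma B.1(i) and induction, every point of $\mathcal K_i$ is within $\ell_\infty$ distance $3i\zeta\le1/m$ of $\mathcal K_i^\circ$.

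For a fixed triple and an independent copy $\boldsymbol\xi'$ of $\boldsymbol\xi$, consider the processes on $\mathcal C\times\mathcal C$

$$Y_{\mathbf u,\mathbf v}=\langle\boldsymbol\xi,\Phi_{a,b}(\theta\mathbf u;(1-\theta)\mathbf v)\rangle,\qquad X_{\mathbf u,\mathbf v}=\theta\langle\boldsymbol\xi,\mathbf u\rangle+(1-\theta)\langle\boldsymbol\xi',\mathbf v\rangle .$$

By Lemma B.1(i), the increments of $Y$ have variance at most that of the increments of $X$. Both processes are odd, so the oscillation of each is twice its supremum. Fernique's comparison with $F(x)=e^{\mu x/2}$, followed by convexity of the exponential, gives $\Psi(\mathcal I_{\theta,a,b}(\mathcal C))\le\Psi(\mathcal C)$. Therefore

$$\Psi(\mathcal K_i^\circ)\le e^{CL}\big(\Psi(\mathcal K_{i-1}^\circ)+e^{\mu+\mu^2/2}\big).$$

It follows that $\log\Psi(\mathcal K_k^\circ)\le CNL+\mu+\mu^2/2$, and hence $w(\mathcal K_k)\le C\sqrt{NL}$.

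**Rule B.** Let $\mathcal K_k$ be the convex hull of all vectors $\mathbf u_k$ generated by

$$\mathbf u_0=\theta_0\mathbf v_0,\qquad\mathbf u_i=\Phi_{a_i,b_i}(\sigma_i\mathbf u_{i-1}+\theta_i\mathbf v_i;\ \mathbf u_{s(i)}),$$

where $\mathbf v_i\in\mathcal E_i$, $|\sigma_i|\le1$, $a_i,b_i,\theta_i\ge0$ and $\sum_i\theta_i\le1$. This set is symmetric. Since the skeletons are diagonal, column $j$ of (6), divided by $20\pi_{k,j}$, follows this recursion with $\theta_0=|h_{0,j}|/\pi_{k,j}$ and $\theta_i=r_{i,j}/\pi_{k,j}$. If $\pi_{k,j}=0$, the column vanishes. This proves membership.

For fixed scalar parameters, Lemma B.1(i) and induction give, entrywise,

$$|\mathbf u_i-\mathbf u_i'|\le\sum_{q\le i}\theta_q|\mathbf v_q-\mathbf v_q'|.\tag{7}$$

Taking all $\mathbf v_q'=0$ shows that $\mathcal K_k\subset\mathbb B$ and that all arguments of $\Phi$ lie in $[-1,1]$. We may thus assume $a_i,b_i\le2$.

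By (7) and the Cauchy–Schwarz inequality, $\|\mathbf u_k-\mathbf u_k'\|_2^2\le(N+1)\sum_q\theta_q^2\|\mathbf v_q-\mathbf v_q'\|_2^2$. Apply Fernique's comparison with $F(x)=x$ and $X=\sqrt{N+1}\sum_q\theta_q\langle\boldsymbol\xi_q,\mathbf v_q\rangle$, where the $\boldsymbol\xi_q$ are independent. It shows that the set generated with fixed scalars has width at most $\sqrt{N+1}$.

Now round the $4k+1$ scalars towards zero to multiples of $\zeta$. By Lemma B.1(i), this moves each entry of $\mathbf u_k$ by at most $(4k+1)\zeta\le1/m$. There are at most $e^{CNL}$ rounded choices. The union of the corresponding sets therefore has $\log\Psi\le CNL+\mu\sqrt{N+1}+\mu^2/2$, and again $w(\mathcal K_k)\le C\sqrt{NL}$. ∎

### D COMPRESSING A LAYER

**Lemma D.1.** *Let $\mathcal K\subset\mathbb B$ satisfy $w(\mathcal K)\le\omega$, where $\omega\ge1$. Let $\Pi,\sigma>0$ and $\eta\ge\Pi/(20\sqrt m)$. There is a family $\mathfrak E$ of simple sets with*

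$$\log|\mathfrak E|\le CL^4\omega^2\Pi^2/\eta^2$$

*and the following property. Let $\mathbf H$ have any number of columns $\pi_j\mathbf v_j$, where $\mathbf v_j\in\mathcal K$, $\|\boldsymbol\pi\|_2\le\Pi$ and $\|\mathbf H\|_F\le\sigma$. Then some $\mathcal E\in\mathfrak E$ satisfies*

$$\mathbf H\mathbb B\subset9\sigma\mathcal E+\eta\mathbb B .$$

The factor in front of $\mathcal E$ involves only the actual size $\sigma$ of the layer. The quantities $\Pi$ and $\omega$ affect only the length of the list. This is why losses do not compound over the stages.

*Proof.* By scaling, assume $\Pi=1$. Then $\|\mathbf H\|_F\le1$, so we may assume $\sigma\le1$. If $\eta\ge\sigma$, the single set $\{0\}$ suffices. Otherwise let $\delta_i=2^{-i}\sigma$, and let $J$ be the least index with $\delta_J\le\eta/2$. Then $\delta_J>\eta/4$ and $J+1\le CL$. Put $\eta'=\eta/(2J+2)$.

*Scales.* For $0\le i\le J$, fix a minimal $\delta_i$-net of $\mathcal K$. Let $\mathbf H^{(i)}$ be obtained by replacing each $\mathbf v_j$ with a nearest point of this net, so that $\|\mathbf H-\mathbf H^{(i)}\|_F\le\delta_i$. Put $\mathbf M_0=\mathbf H^{(0)}$ and $\mathbf M_i=\mathbf H^{(i)}-\mathbf H^{(i-1)}$ for $i\ge1$. Then $\|\mathbf M_i\|_F\le3\delta_i$ for all $i$.

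The normalized nonzero columns of $\mathbf M_i$ belong to a finite set $\mathcal U_i$ of unit vectors that does not depend on $\mathbf H$. We add the zero vector to $\mathcal U_i$. Sudakov's inequality and $\omega/\delta_i\ge1$ give $\log|\mathcal U_i|\le C\omega^2/\delta_i^2$.

*Sampling.* Let $\theta_i=(\eta'/(3\delta_i))^2\le1$ and $M_i=\lceil16L/\theta_i\rceil$. Suppose $\mathbf M_i\ne0$. Draw a column with probability proportional to its squared norm, and let $\mathbf u$ be its normalization. Then

$$\boldsymbol\Sigma:=\mathbb E\,\mathbf u\mathbf u^\top=\mathbf M_i\mathbf M_i^\top/\|\mathbf M_i\|_F^2 .$$

The random matrix $(\boldsymbol\Sigma+\theta_i\mathbf I)^{-1/2}(\mathbf u\mathbf u^\top+\theta_i\mathbf I)(\boldsymbol\Sigma+\theta_i\mathbf I)^{-1/2}$ has mean $\mathbf I$ and norm at most $2/\theta_i$. For $M_i$ independent draws, the matrix Chernoff bound has failure probability at most $me^{-L}<1$.

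Hence there is a matrix $\mathbf Q_i=M_i^{-1/2}[\mathbf u_1,\dots,\mathbf u_{M_i}]$, with all $\mathbf u_q\in\mathcal U_i$, such that $\mathbf Q_i\mathbf Q_i^\top+\theta_i\mathbf I\succeq(\boldsymbol\Sigma+\theta_i\mathbf I)/2$. It follows that

$$\mathbf M_i\mathbf M_i^\top\preceq18\delta_i^2\,\mathbf Q_i\mathbf Q_i^\top+\eta'^2\mathbf I .$$

If $\mathbf M_i=0$, this holds with $\mathbf Q_i=0$. Comparing support functions gives $\mathbf M_i\mathbb B\subset\sqrt{18}\,\delta_i\mathbf Q_i\mathbb B+\eta'\mathbb B$.

*Assembly.* Since $\|\mathbf Q_i\|_F\le1$, the set $\mathcal E=\sum_{i=0}^J2^{-i-1}\mathbf Q_i\mathbb B$ is simple. Summing over the scales,

$$\mathbf H\mathbb B\subset2\sqrt{18}\,\sigma\mathcal E+\big((J+1)\eta'+\delta_J\big)\mathbb B\subset9\sigma\mathcal E+\eta\mathbb B .$$

The logarithm of the number of possible sets $\mathcal E$ is at most

$$\sum_{i=0}^JM_i\log|\mathcal U_i|\le\sum_{i=0}^J\frac{CL\delta_i^2}{\eta'^2}\cdot\frac{\omega^2}{\delta_i^2}\le\frac{CL^4\omega^2}{\eta^2}.\qquad∎$$

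### E PROOF OF THEOREM 3.3

Put $\Xi=\sqrt N\Pi_1+N^2GR\Pi_2$. For a network in the class, let $\mathbf H_k$ have rows $\mathbf z_k(\mathbf x_i)^\top/\sqrt m$. By Lemma B.1(ii), these matrices obey (1) row by row, with the inputs and thresholds divided by $\sqrt m$. Let $\mathcal V$ be the set of all output vectors $\mathbf H_N\mathbf y$. We claim that

$$\log\mathcal N(\mathcal V,2\varepsilon)\le CL^5\,\Xi^2/\varepsilon^2\qquad\text{for all }\varepsilon\ge\Xi/\sqrt m.\tag{8}$$

First let $R>0$. Since $\mathcal V\subset H\mathbb B$, we may assume $\varepsilon\le H$. Put $\eta=\varepsilon/(NGR)$, and note that $\eta\ge\Pi_2/\sqrt m$.

**A perturbed run.** For each network we construct simple sets $\mathcal E_k$ and matrices $\mathbf E_k$ with $\|\mathbf E_k\|_F\le R\eta$. They will be such that the run (6) driven by

$$\mathbf F_k=\tilde{\mathbf H}_{k-1}\boldsymbol\Delta_k^\top+\mathbf X_{t(k)}\mathbf U_k^\top+\mathbf E_k$$

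has the $j$-th column of $\mathbf F_k$ in $20r_{k,j}\mathcal E_k$. This run is the original network, perturbed on the $i$-th sequence by the $i$-th row of $\sqrt m\,\mathbf E_k$. Once the first $k$ stages have been constructed, stability and Minkowski's inequality give

$$\|\tilde{\mathbf H}_k-\mathbf H_k\|_F\le G\sum_{i\le k}\|\mathbf E_i\|_F\le\varepsilon,\qquad\|\tilde{\mathbf H}_k\|_F\le2H.\tag{9}$$

Suppose that the stages before $k$ have been constructed. By Lemma C.1, the $j$-th column of $\tilde{\mathbf H}_{k-1}$ lies in $20\pi_{k-1,j}\mathcal K_{k-1}$. Apply Lemma D.1 to $\mathcal K_{k-1}$ with $\omega=C\sqrt{NL}$, $\Pi=20\Pi_2$ and $\sigma=2H$. The resulting family depends on the network only through $\mathcal E_1,\dots,\mathcal E_{k-1}$. By (9), it contains a set $\mathcal E$ with

$$\tilde{\mathbf H}_{k-1}\mathbb B\subset18H\mathcal E+\eta\mathbb B .$$

Thus the $j$-th column of $\tilde{\mathbf H}_{k-1}\boldsymbol\Delta_k^\top$ can be moved into $18H\|\boldsymbol\Delta_{k,j}\|_2\mathcal E\subset18r_{k,j}\mathcal E$ by adding a vector of norm at most $\eta\|\boldsymbol\Delta_{k,j}\|_2$. Let these vectors be the columns of $\mathbf E_k$, so that $\|\mathbf E_k\|_F\le R\eta$. The $j$-th column of $\mathbf X_{t(k)}\mathbf U_k^\top$ lies in $r_{k,j}(\mathcal X_{t(k)}+\mathcal X'_{t(k)})$. The simple set

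$$\mathcal E_k=\big(18\mathcal E+\mathcal X_{t(k)}+\mathcal X'_{t(k)}\big)/20$$

therefore completes stage $k$.

**Counting.** Given its predecessors, $\mathcal E_k$ takes at most $\exp(CNL^5\Pi_2^2/\eta^2)$ values as the network ranges over the class. The number of sequences $(\mathcal E_1,\dots,\mathcal E_N)$ is thus at most

$$\exp\big(CL^5N^4G^2R^2\Pi_2^2/\varepsilon^2\big).\tag{10}$$

Each sequence determines a convex symmetric set $\mathcal K_N$. By Lemma C.1 and $|\mathbf y|^\top\boldsymbol\pi_N\le\Pi_1$, we have $\tilde{\mathbf H}_N\mathbf y\in20\Pi_1\mathcal K_N$. By Sudakov's inequality, the latter set has an $\varepsilon$-net of size at most $\exp(CNL\Pi_1^2/\varepsilon^2)$. Finally, $\|\tilde{\mathbf H}_N\mathbf y-\mathbf H_N\mathbf y\|_2\le\varepsilon$ by (9). This proves (8).

If $R=0$, take $\mathcal E=\{0\}$ and $\mathbf E_k=0$ at every stage. There is then a single sequence and $\tilde{\mathbf H}_k=\mathbf H_k$, so (8) holds without stability.

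**Integration.** By (8), the covering number is less than $2$, and hence equal to $1$, at all scales above $C'L^{5/2}\Xi$ for a suitable absolute constant $C'$. Dudley's bound with $\varepsilon_0=2\Xi/\sqrt m$ gives

$$\mathfrak R_S(\mathcal F)\le\frac{C\Xi}{\sqrt m}+\frac{CL^{5/2}\Xi}{\sqrt m}\log\big(C'L^{5/2}\sqrt m\big)\le\frac{CL^{7/2}\Xi}{\sqrt m}.\qquad∎$$

### F PROOFS OF THE CONSEQUENCES

**Corollary 3.3.1.** We have $\|\boldsymbol\pi_0\|_2\le H$ and $\|\mathbf r_k\|_2\le r:=2HR$. In case (a), Rule B gives $\|\boldsymbol\pi_k\|_2\le H+Nr$.

In case (b), the Schur test bounds the operator norm of $|\mathbf S_k|$ by the stated $\ell_1$ bound. If $\lambda_2=0$, Rule A again gives $H+Nr$. Otherwise, indexing the stages by $(t,l)$,

$$\|\boldsymbol\pi_{t,l}\|_2\le(l+1)\|\boldsymbol\pi_{t,0}\|_2+lr\le\|\boldsymbol\pi_{t-1,d}\|_2+(2d+1)r .$$

In all cases, Theorem 3.3 applies with $\Pi_1=\Pi_2=5NHR$. ∎

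**Corollary 3.3.2.** Compare two runs, possibly with different initial states, one of which is perturbed by vectors $\mathbf e_{t,l}$. Let $q_{t,l}$ be the Euclidean distance between their states. Lemma B.1(i) gives

$$q_{t,0}\le p\,q_{t-1,d}+\|\mathbf e_{t,0}\|_2,\qquad q_{t,l}^2\le(q_{t,l-1}+\|\mathbf e_{t,l}\|_2)^2+q_{t,0}^2 .$$

By induction and the triangle inequality in the plane, $q_{t,l}\le\sqrt{l+1}\,q_{t,0}+\sum_{i=1}^l\|\mathbf e_{t,i}\|_2$. If $\lambda_2=0$, the term $q_{t,0}^2$ and the factor $\sqrt{l+1}$ are absent. In both cases,

$$q_{t,l}\le\rho\,q_{t-1,d}+\sqrt{d+1}\,\|\mathbf e_{t,0}\|_2+\sum_{i=1}^l\|\mathbf e_{t,i}\|_2.\tag{11}$$

Treating $\mathbf U_l\mathbf x_t$ as a perturbation of the zero run, we also obtain

$$\|\mathbf h_t^{(l)}\|_2\le\rho\|\mathbf h_{t-1}^{(d)}\|_2+d\beta B.\tag{12}$$

Suppose $\rho\le1$. By (11) and (12), the network is stable with $G=\sqrt{d+1}$ and $H=N\beta B$. The diagonal entries of $\mathbf V_l$ and $\mathbf P$ lie in $[-1,1]$, and we take them as skeletons. Replace $\mathbf U_l$ by $\mathbf U_l/\beta$ and $\mathbf x_t$ by $\beta\mathbf x_t$. Corollary 3.3.1(a) then gives (5) with $T$ in place of $\tau$.

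Suppose moreover that $\rho<1$ and $\tau<T$. By (12), all states have norm at most $(d+1)\tau\beta B$. Restart the network from the zero state at time $T-\tau$. By (11), each output changes by at most $\rho^\tau(d+1)\tau\beta B\le(d+1)\tau\beta B/m$. Now apply the previous case to the last $\tau$ time steps.

Finally, suppose $\rho>1$. The states $\rho^{-t}\mathbf h_t^{(l)}$ obey (1) with transform $\mathbf P/\rho$, inputs $\rho^{-t}\mathbf x_t$ and thresholds multiplied by $\rho^{-t}$. The case $\rho=1$ allows time-dependent thresholds, so it applies to these states. Multiplying by $\rho^T$ gives (5). ∎

**Proposition 3.4.** Put $\Pi_2=5NHR$ and $\Xi=(n_c\sqrt N+N^2GR)\Pi_2$. Use the construction of Section E for $\Xi/\sqrt m\le\varepsilon\le H$. Measure an $m\times n_c$ matrix $\mathbf M$ by the norm $(\sum_i\max_jM_{ij}^2)^{1/2}$. In this norm, (9) shows that $\mathbf H_N\mathbf Y^\top$ is within $\varepsilon$ of $\tilde{\mathbf H}_N\mathbf Y^\top$.

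Each of the $n_c$ columns of $\tilde{\mathbf H}_N\mathbf Y^\top$ lies in $20\Pi_2\mathcal K_N$. Covering every column at accuracy $\varepsilon/\sqrt{n_c}$ requires at most $\exp(Cn_c^2NL\Pi_2^2/\varepsilon^2)$ matrices. Together with (10), this gives a $2\varepsilon$-cover of the score matrices of logarithmic size at most $CL^5\Xi^2/\varepsilon^2$. For $\varepsilon>H$, the zero matrix alone is a cover.

The ramp loss is $2/\gamma$-Lipschitz in the $\ell_\infty$ norm of the scores. We thus obtain a $4\varepsilon/\gamma$-cover of the normalized loss vectors of the same size. Integrating as in Section E bounds the Rademacher complexity of the loss class by $CL^{7/2}\Xi/(\gamma\sqrt m)$. Theorem 3.2 completes the proof. ∎
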